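# Worst-Case Depth Scaling of Dilated Residual Convnets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random residual network of depth $L$ stays close to the identity on any given input if its branches are scaled by $\sigma\ll1/\sqrt L$. We ask which scale keeps it well conditioned on all inputs at once. We study causal dilated convolutional networks (convnets) with independent Gaussian weights and biases, a fixed kernel size of at least two, and signals that cover the receptive field. For a smooth nonlinear Lipschitz activation and inputs of bounded amplitude, the answer is $1/\sum_d\sqrt{L_d}$ up to a polylogarithmic factor, where $L_d$ layers have dilation $d$. Below this scale, the condition number tends to one at every width. Between this scale and a small multiple of $1/\sqrt L$, it diverges whenever the width grows faster than $\log L$. On inputs of unrestricted amplitude, and for $\sigma\log L\to0$, the condition number is $\exp(\Theta(\sigma L))$ at every width, both for ReLU with pairwise distinct dilations and for leaky ReLU with arbitrary dilations.**

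***Index Terms*—convolutional neural networks, dilated convolutions, frame bounds, random matrix theory, residual networks.**

## I. Introduction

Random filterbanks are ill conditioned when their filters are few and long [1]. Lostanlen *et al.* [2] showed that a shortcut connection reduces the variance of their energy response. That analysis concerns one linear layer. It leaves the condition number open, and suggests combining shortcuts with dilations. Audio models such as WaveNet [3] use this combination at depth and with nonlinearities. We study it in the following form, where $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|$ is the Euclidean norm of a signal or the operator norm of a matrix.

**Definition I.1.** A *dilated residual stack* has width $C$, kernel size $T\ge2$, integer dilations $d_1\dots d_L\ge1$, and scale $\sigma>0$. It maps $x=x_0\in(\mathbb R^C)^N$ to $f(x)=x_L$ via

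$$
a_l[n]=b_l+\sum_{t=0}^{T-1}W_{l,t}\,x_{l-1}[n-td_l],\qquad x_l[n]=x_{l-1}[n]+\frac{\sigma}{C}V_l\,\phi(a_l[n]), \tag{1}
$$

for $0\le n<N$, with all states zero at negative times. The entries of $V_l,W_{l,t}\in\mathbb R^{C\times C}$ and $b_l\in\mathbb R^C$ are i.i.d. $\mathcal N(0,1)$. The activation $\phi$ acts entrywise, is Lipschitz, and is continuously differentiable outside a finite set. The *receptive field* is $R=1+(T-1)\sum_l d_l$.

**Definition I.2.** A signal is *bounded* if $|x[n]|\le1$ for all $n$. Let $A$ and $B$ be the optimal constants in

$$
A\|x-x'\|^2\le\|f(x)-f(x')\|^2\le B\|x-x'\|^2 \tag{2}
$$

over bounded $x,x'$. The *condition number* is $\kappa=B/A$. The same ratio over all signals is denoted by $\kappa_\infty$.

Multiplying the states by $\sqrt C$ gives the usual normalization: weights have variance $1/C$, and a bounded signal has root mean square at most one across channels. Our $\sigma$ plays the role of $\sigma/\mu$ in [2].

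For fully connected residual networks with independent weights and a fixed input, the critical scale is $L^{-1/2}$ [4], [5], [6]. Scales between $L^{-1/2}$ and $L^{-1}$ arise when the weights are correlated across depth [6], [7]. Estimates that hold uniformly in the input are known for random ReLU networks without shortcuts [8], [9], and for residual networks in terms of the variation of their weights [10]. Small adversarial perturbations of random convnets are studied in [11]. To our knowledge, the dependence of the critical scale on the dilations has not been identified before.

We show that the worst case is governed by $\sigma\sum_d\sqrt{L_d}$ rather than $\sigma\sqrt L$, although the weights are independent. The reason is that the past sample $x[n-d]$ shifts the slopes of the activations at time $n$, in every layer of dilation $d$. A suitable choice of this sample yields a gain of order $\sigma\sqrt{L_d}$, however large the width. Different dilations read different samples, so their gains can all be given the same sign.

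Section II describes two settings in which the scale $L^{-1/2}$ suffices. Section III contains the main result, on bounded signals. Section IV treats unrestricted signals. Section V lists what remains open, and Section VI gathers the proofs. Throughout, $c,K>0$ denote constants that depend only on $\phi$ and $T$ and may change from line to line.

## II. Moments and linear stacks

**Proposition II.1.** Let $\lambda$ be the Lipschitz constant of $\phi$. Given $x,x'$, and for any dilations:

$$
\mathbb E\big[\|f(x)-f(x')-(x-x')\|^2\big]\le\big(e^{T\lambda^2\sigma^2L}-1\big)\|x-x'\|^2. \tag{3}
$$

**Proposition II.2.** If $\phi(a)=a$ and $\sigma^2L\le c$, then $\log\kappa_\infty\le K\sigma\sqrt L$ with probability at least $1-KRe^{-cC}$.

*Note.* Both statements follow from standard martingale arguments and serve as baselines. The first is a deep counterpart of [2, Proposition II.2]. The second says that a width of order $\log R$ makes the scale $L^{-1/2}$ sufficient for linear stacks, in line with the logarithmic law suggested in [1].

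## III. Condition number on bounded signals

**Definition III.1.** With $L_d=\#\{l:d_l=d\}$, the *dilation load* of a stack and its logarithmic variant are

$$
\Lambda=\sigma\sum_d\sqrt{L_d},\qquad\overline\Lambda=\sigma\sum_d\sqrt{L_d}\,\log^{5/2}(2L_d), \tag{4}
$$

where the sums range over the dilations that occur. We always have $\sigma\sqrt L\le\Lambda\le\sigma L$.

**Theorem III.2.** *Suppose that $\phi$ has a Lipschitz derivative. For all $C$, $N$, $\sigma$, all dilations, and $0<\varepsilon\le1$:*

$$
\mathbb P\big[\log\kappa>\varepsilon\big]\le K\,\overline\Lambda/\varepsilon. \tag{5}
$$

**Theorem III.3.** *Suppose that $\phi$ is not affine, that $N>\max_l d_l$, and that $\sigma^2L\le c$. With probability at least $1-KC^{-1/4}-KLe^{-cC}$:*

$$
\log\kappa\ge c\,\min\Big(\Lambda,\ \log\frac{C}{\sigma^2L}\Big). \tag{6}
$$

*The same bound holds for $\log B$.*

**Corollary III.4.** *Fix $T$ and a non-affine $\phi$ with Lipschitz derivative. Let $L\to\infty$ with $C/\log L\to\infty$, $N>\max_l d_l$, and $\sigma^2L\le c$. Then, in probability:*

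$$
\kappa\to1\ \text{ if }\ \Lambda\log^{5/2}L\to0,\qquad\kappa\to\infty\ \text{ if }\ \Lambda\to\infty. \tag{7}
$$

*Note.* The corollary covers tanh, softplus, GELU, and SiLU. Theorem III.3 also covers ReLU.

*Note.* A stack that cycles through $J$ distinct dilations has $\Lambda=\sigma\sqrt{JL}$. Take $J\asymp L^\alpha$ with $0\le\alpha\le1$, and $\sigma=L^{-\beta}$ with $\beta>1/2$. The transition in (7) then occurs at

$$
\beta=\frac{1+\alpha}{2}.
$$

For $1/2<\beta<(1+\alpha)/2$, the condition number diverges even though the right-hand side of (3) tends to zero. Unlike in Proposition II.2, adding channels does not prevent this.

## IV. Condition number on all signals

Without a bound on the amplitude, the past of the signal can take full control of the activations.

**Proposition IV.1.** Let $N\ge R$, and let all $V_l$ and $W_{l,t}$ be invertible. Suppose that either

(a) the dilations are pairwise distinct and every branch $x_{l-1}\mapsto x_l-x_{l-1}$ has Lipschitz constant below one; or

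(b) $\phi:\mathbb R\to\mathbb R$ is onto.

Given any $\alpha_1\dots\alpha_L\in\mathbb R^C$, there is an input such that $a_l[N-1]=\alpha_l$ for all $l$.

**Theorem IV.2.** *Fix $T$ and a non-affine $\phi$, and let $\Omega=\sup\phi'-\inf\phi'$, taken outside the finite set of Definition I.1. Suppose that the dilations are pairwise distinct or that $\phi$ is onto. Let $L\to\infty$ with $\sigma\log L\to0$, $N\ge R$, and arbitrary widths $C\ge1$. With probability tending to one:*

$$
\Big(\frac{4\Omega}{\pi}-o(1)\Big)\sigma L\le\log\kappa_\infty\le K\sigma L. \tag{8}
$$

*Note.* In this setting, $\kappa_\infty$ stays bounded if and only if $\sigma=O(1/L)$. At $\sigma=L^{-1/2}$, a ReLU stack with dilations $1,2,4,\dots$ has $\kappa_\infty\ge\exp((4/\pi-o(1))\sqrt L)$. For leaky ReLU, (8) holds even when all $d_l=1$. The activation $a+\sin^2a$ satisfies the hypotheses of both Theorems III.2 and IV.2, so the former cannot be extended to $\kappa_\infty$.

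## V. Conclusion

Under the hypotheses of Corollary III.4, a stack with $J$ equally frequent dilations needs branches smaller by a factor $\sqrt J$, up to logarithms, than moment calculations suggest. This effect comes from the nonlinearity and persists at arbitrarily large width.

Several questions remain. We do not know whether the logarithms in (4) and (6) can be removed, whether Theorem III.2 holds for ReLU, or whether (8) holds for ReLU without dilations. Our lower bounds use all $C$ input channels, and a front end that restricts these inputs may behave differently. Lastly, all our results concern initialization rather than training.

## VI. Lemmata and Proofs

We write $s=\sigma\sqrt L$ and $W_l=(W_{l,0}\cdots W_{l,T-1})$. The *window* $X_l[k]=(x_{l-1}[k-td_l])_{t<T}$ satisfies $a_l[k]=W_lX_l[k]+b_l$. Within a layer, $v_i$ is column $i$ of $V_l$ and $w_{i,t}$ is row $i$ of $W_{l,t}$. We use the following standard facts [12], [13], [14].

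**(F1)** The norm of a standard Gaussian $m\times m'$ matrix exceeds $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$. The norm of a standard Gaussian vector in $\mathbb R^m$ deviates from $\sqrt m$ by more than $t$ with probability at most $2e^{-ct^2}$.

**(F2)** (Chevet and Poincaré.) For $\mathcal H\subset\mathbb R^m$, let $\mathrm w(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\langle g,h\rangle$ with $g$ standard Gaussian. For a standard Gaussian $C\times m$ matrix $V$:
$$\big\|\sup\nolimits_{\mathcal H}|Vh|\big\|_{L^2}\le K\big(\mathrm w(\mathcal H)+\sqrt C\sup\nolimits_{\mathcal H}|h|\big).$$

**(F3)** (Sudakov–Fernique.) Of two centered Gaussian processes, if one has smaller increments in $L^2$, then it has a smaller expected supremum.

**(F4)** (Symmetrization and contraction.) Consider the $L^2$ norm of the supremum of the absolute value of a sum of independent processes. Replacing centering by independent random signs costs at most a factor 2. Removing 1-Lipschitz functions that vanish at zero from the signed terms costs at most another factor 2.

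**(F5)** (Gebelein.) If $(\omega,\omega')$ is Gaussian with correlation $r$, any square-integrable function of $\omega$ and any of $\omega'$ have correlation at most $|r|$ in absolute value.

Set
$$Q_l=\max(\lambda,|\phi(0)|)\,C^{-1}\|V_l\|\Big(\sqrt C+|b_l|+\sum_t\|W_{l,t}\|\Big).$$
Branch $l$ is $\sigma Q_l$-Lipschitz. Its value has norm at most $\sigma Q_l$ on any window whose samples have norm at most one. By (F1), there is a constant $K_0$ such that

$$
\mathbb P[Q_l>K_0y]\le Ke^{-cCy}\qquad(y\ge1). \tag{9}
$$

From now on, $n=N-1$. By causality, perturbing $x[n]$ only affects time $n$. Suppose that no entry of any $a_l[n]$ lies in the finite set of Definition I.1. The derivative $u_l$ of $x_l[n]$ along a unit vector $u_0$ then satisfies

$$
u_l=u_{l-1}+\frac\sigma C\sum_{i=1}^C\phi'(a_{l,i}[n])\langle w_{i,0},u_{l-1}\rangle v_i. \tag{10}
$$

If $x$ is bounded and $x[n]=0$, then $A\le|u_L|^2\le B$. For arbitrary $x$, the same holds with the constants that define $\kappa_\infty$. With $\hat u=u_{l-1}/|u_{l-1}|$, we have

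$$
0\le\frac{|u_l|^2}{|u_{l-1}|^2}-1-2\sigma z_l\le\sigma^2Q_l^2,\qquad z_l=\frac1C\sum_i\phi'(a_{l,i}[n])\langle w_{i,0},\hat u\rangle\langle v_i,\hat u\rangle. \tag{11}
$$

*Proof of Proposition II.1.* Since $V_l$ is centered, $x_l-x'_l$ is a martingale in $l$. Its increment at time $k$ has conditional second moment at most $\lambda^2\sigma^2|X_l[k]-X'_l[k]|^2$. Summing over $k$ shows that $\mathbb E\|x_l-x'_l\|^2$ grows by a factor of at most $1+T\lambda^2\sigma^2$ per layer. Orthogonality of the increments gives (3). ∎

*Proof of Proposition II.2.* The linear part of $f$ is a finite section of the convolution with transfer function $H_L$, where $H_0=I$ and

$$
H_l(\omega)=\Big(I+\frac\sigma CV_l\sum_tW_{l,t}e^{-\mathrm i\omega td_l}\Big)H_{l-1}(\omega).
$$

Its degree is below $R$. By Bernstein's inequality, $\max_\omega\|H_L-I\|$ is at most twice the maximum over $\lceil2\pi R\rceil$ equispaced frequencies.

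Condition on the $W_l$'s. Their norms are at most $K\sqrt C$, except with probability $KLe^{-cC}$. Fix $\omega$, and stop $H_l$ as soon as $\|H_l-I\|>1$. For unit vectors $u,y\in\mathbb C^C$, the martingale $\operatorname{Re}\langle y,(H_l-I)u\rangle$ has conditionally Gaussian increments of variance at most $K\sigma^2/C$.

A union bound over $1/4$-nets of the two spheres shows that the stopped matrix is within $Ks$ of $I$, except with probability $e^{-C}$. If $Ks\le1/4$, no stopping has then occurred. A union bound over the frequencies concludes the proof. ∎

For Theorem III.2, we control the variation of the states along depth, a viewpoint also taken in [10]. For a finite sequence $z$ of vectors, let

$$
\mathrm v(z)=\max_{j_0<j_1<\cdots}\Big(\sum_i|z_{j_i}-z_{j_{i-1}}|^2\Big)^{1/2},\qquad\|z\|_{\mathrm v}=\max_j|z_j|+\mathrm v(z).
$$

Both quantities are subadditive, and neither increases on passing to a subsequence. For $0\le p\le\lceil\log_2m\rceil$, let $\mathcal D_p$ partition $\{1\dots m\}$ into consecutive blocks of length $2^p$, the last being possibly shorter. The next lemma is classical. It combines an endpoint form of Young's inequality [15] with the Rademacher–Menshov argument.

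**Lemma VI.1.** *Given vectors $\gamma_1\dots\gamma_m$, let*
$$\mathcal M(\gamma)=\sum_p\Big(\sum_{I\in\mathcal D_p}\Big|\sum_{j\in I}\gamma_j\Big|^2\Big)^{1/2}.$$
*Then $|\sum_j\langle\gamma_j,z_j\rangle|\le\mathcal M(\gamma)\|z\|_{\mathrm v}$ for every $z$. Moreover, the partial sums of $\gamma$, starting from zero, have variation $\mathrm v\le\sqrt2\,\mathcal M(\gamma)$.*

*Proof.* Let $j(p)$ be the first index of the block of $\mathcal D_p$ that contains $j$. Then $z_j=z_1+\sum_p(z_{j(p)}-z_{j(p+1)})$, where the sum omits the top level. For fixed $p$, the summand is constant on each block of $\mathcal D_p$. Its nonzero values are increments of $z$ over disjoint intervals. The Cauchy–Schwarz inequality at each level gives the first claim.

For the second, split each interval of a partition into dyadic blocks, at most two per level. Disjoint intervals use distinct blocks. Minkowski's inequality across levels gives the bound. ∎

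**Lemma VI.2.** *Suppose that $\phi'$ is Lipschitz. Given $m$ independent layers, let*

$$
S=\frac1C\sup_X\Big|\sum_{j=1}^mV_j\phi(W_jX_j+b_j)\Big|+\frac1C\sup_{X,U}\Big|\sum_{j=1}^mV_j\big(\phi'(W_jX_j+b_j)\odot W_jU_j\big)\Big|,
$$

*where $\odot$ is the entrywise product, and $X,U$ range over all sequences in $\mathbb R^{TC}$ with $\|X\|_{\mathrm v}\le3T$ and $\|U\|_{\mathrm v}\le1$. Then $\|S\|_{L^2}\le K\sqrt m\log^{3/2}(2m)$.*

*Proof.* Condition on the $W_j$'s and $b_j$'s, and apply (F2) to the matrix $(V_1\cdots V_m)$. The two index sets in $\mathbb R^{mC}$ have squared radius at most $K\sum_j(C+|b_j|^2+\|W_j\|^2)$, whose mean is at most $KmC$. It therefore suffices to bound their Gaussian widths by $KC\sqrt m\log^{3/2}(2m)$ in $L^2$.

Let $g_1\dots g_m$ be standard Gaussian in $\mathbb R^C$. Put $\beta(U)=(W_jU_j)_j$ and $\mathcal M_0=\mathcal M((W_j^{\mathsf T}g_j)_j)$. The vectors $W_j^{\mathsf T}g_j$ are independent and centered, with second moment $TC^2$. Hence, by Lemma VI.1:

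$$
\sup_U|\langle g,\beta(U)\rangle|\le\mathcal M_0,\qquad\|\mathcal M_0\|_{L^2}\le KC\sqrt m\log(2m). \tag{12}
$$

By (F3), the first index set has width at most $K\mathbb E_g\mathcal M_0$.

For the second, let $\tau=\sqrt{\log(2m)}$. Split each entry $\beta$ of $\beta(U)$ into its clipping to $[-\tau,\tau]$ and a remainder. The map $(a,\beta)\mapsto\phi'(a)\operatorname{clip}(\beta)$ is $K\tau$-Lipschitz. We compare via (F3) with $K\tau(\langle g,\beta(X)\rangle+\langle g',\beta(U)\rangle)$, where $g'$ is an independent copy of $g$. The clipped part thus has width at most $K\tau\mathbb E_g\mathcal M_0$.

The remainder has width at most
$$K\,\mathbb E_g\sup_U\sum_{j,i}|g_{j,i}|\big(|\beta_{j,i}(U)|-\tau\big)_+.$$
Jointly in $(g,W)$, the summands are independent processes. Each has mean at most $e^{-\tau^2/2}$, because $|U_j|\le1$. Apply (F4), noting that $|g_{j,i}|$ times a random sign is Gaussian. The $L^2$ norm of the supremum is then at most $mCe^{-\tau^2/2}+4\|\mathcal M_0\|_{L^2}$. Equation (12) concludes the proof. ∎

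*Proof of Theorem III.2.* Number the layers of dilation $d$ from $1$ to $L_d$. For a dyadic block $I$ of these layers, let $S_I$ be the variable of Lemma VI.2. Define

$$
\Gamma_d=\sqrt2\sum_p\Big(\sum_{I\in\mathcal D_p}S_I^2\Big)^{1/2},\qquad\eta=\sigma\sum_d\Gamma_d.
$$

Lemma VI.2 gives $\mathbb E\eta\le K\overline\Lambda$. The rest of the argument is deterministic. Assume $\eta\le1/(4T)$, and let $x$ be any bounded signal.

We claim that $\mathrm v((x_j[k])_{j\le l})\le1$ for all $k$ and $l$. Suppose that this holds for $l-1$, so that $\|(x_j[k])_{j<l}\|_{\mathrm v}\le3$ for all $k$. All layers of dilation $d$ read the same $T$ times $k-td$. Their windows up to layer $l$ therefore form a sequence of norm at most $3T$, which we extend as a constant. By Lemma VI.1, their cumulative contribution to $x_j[k]$, $j\le l$, has variation at most $\sigma\Gamma_d$. Summing over $d$ gives at most $\eta\le1$, as claimed.

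Now let $h_l$ be the derivative of $x_l$ along an arbitrary signal $h$, and let $y[k]=\mathrm v((h_l[k])_{l\le L})$. The same reasoning applies to the second term of $S_I$, which is homogeneous in $U$. It yields

$$
y[k]\le\sigma\sum_d\Gamma_d\sum_{t=0}^{T-1}\big(|h[k-td]|+2y[k-td]\big).
$$

Taking Euclidean norms in $k$ gives $\|y\|\le T\eta(\|h\|+2\|y\|)$. Thus $\|h_L-h\|\le\|y\|\le2T\eta\|h\|$.

Bounded signals form a convex set, so $f-\mathrm{id}$ is $2T\eta$-Lipschitz on it. Hence $\log\kappa\le12T\eta$. Markov's inequality for the event $\eta>\varepsilon/(12T)$ gives (5). ∎

*Proof of Theorem III.3.* We build an input from the weights and then condition on it. Gaussian conditioning has been used for adversarial examples in [16]; here, it takes the form of one Gaussian bridge per dilation.

We may assume $C\ge2$. Let $e$ be the first basis vector, $z^1=\langle e,z\rangle$, $P=I-ee^{\mathsf T}$, and $\nu=s/\sqrt C$.

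*Step 1: the input.* The distributional second derivative of $\phi$ is nonzero. So there is a smooth, compactly supported $\chi:\mathbb R\to[-1,1]$ such that

$$
\Phi(a)=\mathbb E_{b\sim\mathcal N(0,1)}[\chi(b)\phi(b+a)]\quad\text{satisfies}\quad\Phi''(0)>0.
$$

The first three derivatives of $\Phi$ are bounded, since $\phi$ is Lipschitz.

For each neuron $i$ of each layer, use independent auxiliary randomness to draw a sign $\chi_i$ with conditional mean $\chi(b_i)$. Put

$$
\xi_i=\operatorname{sgn}(v_i^1w_{i,0}^1)\,\chi_i,\qquad\tilde w_i=\xi_iPw_{i,1},\qquad g_l=\frac1{\sqrt C}\sum_i\tilde w_i.
$$

By symmetry, the $\tilde w_i$'s are i.i.d. $\mathcal N(0,P)$. They are independent of the *remaining variables*: $v_i$, $b_i$, $\chi_i$, $w_{i,1}^1$, and $w_{i,t}$ for $t\ne1$.

Let $0<\rho\le1/8$ and $0<\varepsilon\le1/2$ be parameters. Set $m_d=L_d/\rho^2$ and

$$
Y_d=g'_d+\sum_{l:\,d_l=d}g_l,\qquad x[n-d]=\varepsilon\frac{Y_d}{|Y_d|},
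$$

with independent $g'_d\sim\mathcal N(0,(m_d-L_d)P)$. All other samples of $x$ are zero. Thus $x$ is bounded and its samples are orthogonal to $e$. We write

$$
q_l=m_{d_l}^{-1/2}\le1/8,\qquad D=\sigma\sum_lq_l=\rho\Lambda.
$$

Let $\mathcal F_l$ be generated by all the $Y_d$'s and by the variables of layers $1\dots l$. For $d=d_l$, let $Y^{(l)}$ be $Y_d$ minus its terms $g_j$ with $j<l$. Its law is $\mathcal N(0,r_lP)$ with $m_d/2\le r_l\le m_d$. Given $\mathcal F_{l-1}$, the $\tilde w_i$'s of layer $l$ are jointly Gaussian, with

$$
\text{mean }\ \mu_l=\frac{Y^{(l)}}{r_l\sqrt C}\qquad\text{and covariances }\ \Big(\mathbf 1_{i=i'}-\frac1{Cr_l}\Big)P. \tag{13}
$$

The remaining variables of layer $l$ keep their law and stay independent of the $\tilde w_i$'s.

By (F1), except with probability $KLe^{-cC}$, we have for all $l$ and $d=d_l$:
$$\tfrac12\sqrt{Cm_d}\le|Y_d|\le2\sqrt{Cm_d},\qquad|Y_d-Y^{(l)}|\le2\sqrt{CL_d}\le\tfrac14\sqrt{Cm_d}.$$
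These bounds imply

$$
|\mu_l|\le5q_l,\qquad\langle\mu_l,x[n-d_l]\rangle\ge\varepsilon q_l/4. \tag{14}
$$

Condition (14) is $\mathcal F_{l-1}$-measurable. We replace every layer where it fails by the identity, and analyze this modified stack. It coincides with the original one except with probability $KLe^{-cC}$.

*Step 2: one layer.* In this step, expectations are conditional on $\mathcal F_{l-1}$, and (14) holds. Let $X=(y_0\dots y_{T-1})$ be an $\mathcal F_{l-1}$-measurable window. Put $\theta=\langle\mu_l,y_1\rangle$, so that $|\theta|\le5q_l|y_1|\le|X|$. By (13), entry $i$ of $W_lX+b_l$ is

$$
a_i=b_i+\langle w_{i,0},y_0\rangle+\xi_i\theta+\zeta_i.
$$

Here, $\zeta_i$ is centered Gaussian with variance at most $|X|^2$, and is independent of $(v_i,w_{i,0},b_i,\chi_i)$. In particular, $\mathbb E(a_i-b_i)^2\le K|X|^2$, and $a_i$ almost surely avoids any given finite set.

Write $\nabla_\theta F(a)=\frac12(F(a+\theta)-F(a-\theta))$ and $w=w_{i,0}$. Averaging over $v_i$, and then over $(b_i,\chi_i)$, gives

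$$
\mathbb E[\phi(a_i)v_i]=\psi\,e,\qquad\mathbb E[\phi'(a_i)v_iw^{\mathsf T}]=e\,p^{\mathsf T},
$$

where

$$
\begin{aligned}
\psi&=\sqrt{2/\pi}\ \mathbb E\big[\operatorname{sgn}(w^1)\,\nabla_\theta\Phi(\langle w,y_0\rangle+\zeta_i)\big],\\
p&=\sqrt{2/\pi}\ \mathbb E\big[\operatorname{sgn}(w^1)\,\nabla_\theta\Phi'(\langle w,y_0\rangle+\zeta_i)\,w\big].
\end{aligned}
$$

The functions $\nabla_\theta\Phi$ and $\nabla_\theta\Phi'$ are bounded by $K|\theta|$ and are $K|\theta|$-Lipschitz. If $y_0$ is replaced by $Py_0$, both $\psi$ and $Pp$ vanish, by symmetry of $w^1$. Moreover,
$$|\nabla_\theta\Phi'(a)-\theta\Phi''(0)|\le K|\theta|\min(1,|a|+|\theta|).$$
Testing $p$ against unit vectors, we obtain

$$
\begin{gathered}
|p|\le K|\theta|,\qquad|\psi|+|Pp|\le K|\theta|\min(1,|y_0^1|),\\
\big|p^1-\tfrac2\pi\Phi''(0)\,\theta\big|\le K|\theta|\min(1,|X|).
\end{gathered} \tag{15}
$$

We also need the fluctuations of $C^{-1}V_lh$, where $h_i=\phi(a_i)$ or $h_i=\phi'(a_i)\langle w_{i,0},u\rangle$ with $u$ measurable with respect to $\mathcal F_{l-1}$. The matrix $PV_l$ is independent of $\mathcal F_{l-1}$ and of the other variables of the layer. So, given $h$, the vector $C^{-1}PV_lh$ has law $\mathcal N(0,C^{-2}|h|^2P)$.

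In the first coordinate, the terms $v_i^1h_i$ depend on one another only through the Gaussians $\langle\tilde w_i,y_1\rangle$. These have pairwise correlation $-1/(Cr_l-1)$, unless they are constant. By (F5):

$$
\mathbb V\big[C^{-1}(V_lh)^1\big]\le\frac2C\,\mathbb E\big[(v_1^1h_1)^2\big]. \tag{16}
$$

This is at most $K(1+|X|^2)/C$ for the first choice of $h$, and $K|u|^2/C$ for the second.

*Step 3: the states stay near the input.* Let $\bar x_l[k]$ be the point nearest to $x_l[k]$ in the disc
$$\{x[k]+z:\ z\perp e,\ |z|\le\varepsilon/40\}.$$
Let $\bar X_l[k]$ be the window formed from these points, and $\Delta_l[k]=|X_l[k]-\bar X_l[k]|$. Abbreviate $\Delta=\Delta_l[k]$. Then $|y_0^1|\le\Delta$ and $|X_l[k]|\le K\varepsilon+\Delta$, so (15) gives

$$
|p|\le Kq_l(1+\Delta),\qquad|\psi|+|Pp|\le Kq_l\Delta. \tag{17}
$$

At time $k=n$, (14) also gives $\theta\ge q_l(\varepsilon/8-5\Delta)$. Hence $p^1\ge q_l(c\varepsilon-K\varepsilon^2-K\Delta)$, with constants independent of $\varepsilon$. We now fix $\varepsilon$ small enough, depending only on $\phi$ and $T$, so that

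$$
p^1\ge q_l\big(c_0-K\Delta_l[n]\big)\quad\text{at time }n,\qquad 0<c_0\le1. \tag{18}
$$

Fix $k$. Let $G_l=\sum_{j\le l}H_j$, where $H_j=\frac\sigma CPV_j\phi(W_j\bar X_j[k]+b_j)$, and $H_j=0$ for replaced layers. By Step 2, $G_l$ is a martingale with $\mathbb E|G_l|^2\le Ks^2$. We expand

$$
|G_l|^2=2\sum_{j\le l}\langle G_{j-1},H_j\rangle+\sum_{j\le l}|H_j|^2.
$$

The conditional covariance of $H_j$ is at most $K\sigma^2P/C$. So the first sum has $L^2$ norm at most $Ks^2/\sqrt C$. In the second sum, $|H_j|\le\sigma Q_j$, and $\|(Q_j^2-K_0^2)_+\|_{L^2}\le K/\sqrt C$ by (9). Hence $\|(|G_l|^2-K_0^2s^2)_+\|_{L^2}\le Ks^2/\sqrt C$. For $s$ small enough that $K_0s\le\varepsilon/40$:

$$
\big\|(|G_l|-\varepsilon/40)_+\big\|_{L^2}\le K\nu. \tag{19}
$$

The difference $x_l[k]-x[k]-G_l$ is the sum of a drift and a martingale. By (17), the steps of the drift have norm at most $K\sigma q_j\Delta_j[k]$. The steps of the martingale have conditional second moment at most $K\sigma^2(\Delta_j[k]^2+1/C)$. Indeed, (16) handles the first coordinate, and the Lipschitz property of $\phi$ handles the others.

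Let $\delta_l=\max_{j\le l}\max_k\|x_j[k]-\bar x_j[k]\|_{L^2}$, which is finite. Together with (19), these bounds give

$$
\delta_l\le K\nu+Ks\,\delta_l+K\sum_{j\le l}\sigma q_j\,\delta_{j-1}.
$$

For $Ks\le1/2$, the discrete Grönwall inequality yields

$$
\max_{l,k}\|\Delta_l[k]\|_{L^2}\le\sqrt T\,\delta_L\le K\nu e^{KD}. \tag{20}
$$

*Step 4: the derivative grows.* Take $u_0=e$ in (10). Let $p_l$ be the vector $p$ at layer $l$ and time $n$, with $p_l=0$ for replaced layers. By Step 2:

$$
u_l=u_{l-1}+\sigma\langle p_l,u_{l-1}\rangle e+M_l,
$$

where $M_l$ is a martingale difference. The conditional second moments of $M_l$ and $M_l^1$ are at most $K\sigma^2|u_{l-1}|^2$ and $K\sigma^2|u_{l-1}|^2/C$, respectively. Define the predictable products

$$
Z_l=\prod_{j\le l}(1+\sigma|p_j|)^{-1},\qquad\pi_l=\prod_{j\le l}(1+\sigma p_j^1).
$$

By induction, $\mathbb E[Z_l^2|u_l|^2]\le(1+K\sigma^2)^l\le K$. Next, $u_l^1-\pi_l=E'_l+E''_l$, where $E'_0=E''_0=0$ and

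$$
E'_l=(1+\sigma p_l^1)E'_{l-1}+M_l^1,\qquad E''_l=(1+\sigma p_l^1)E''_{l-1}+\sigma\langle Pp_l,u_{l-1}\rangle.
$$

Since $Z_l|1+\sigma p_l^1|\le Z_{l-1}$, we have $\mathbb E[(Z_LE'_L)^2]\le K\nu^2$. By (17) and the Cauchy–Schwarz inequality, $\mathbb E|Z_LE''_L|\le K\sum_l\sigma q_l\|\Delta_l[n]\|_{L^2}$. With $\mathcal E=\sigma\sum_lq_l\Delta_l[n]$, Equation (20) therefore gives

$$
\mathbb E[\mathcal E]+\mathbb E\big[Z_L|u_L^1-\pi_L|\big]\le K\nu e^{KD}.
$$

Let $\vartheta=c_1\min(D,1)$ for a small constant $c_1$. By (17), $Z_L\ge e^{-K(D+\mathcal E)}$. Two applications of Markov's inequality show that $\mathcal E\le\vartheta$ and $|u_L^1-\pi_L|\le\vartheta$, except with probability

$$
K\nu e^{KD}/\min(D,1). \tag{21}
$$

Suppose in addition that no layer was replaced. We use (18) and the inequality $1+a-b\ge(1+a)(1-b)$ for $a,b\ge0$:

$$
\pi_L\ge(1-K\mathcal E)\prod_l(1+c_0\sigma q_l)\ge(1-K\vartheta)\,e^{c_0D/2}.
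$$

For $c_1$ small enough, it follows that $u_L^1\ge e^{c_0D/4}$. Hence $\log B\ge c_0D/2$.

*Step 5: choice of parameters.* Choose $\rho$ so that $D=\min(\Lambda/8,\ c\log(1/\nu))$, with $c$ small enough that $e^{KD}\le\nu^{-1/2}$ in (21). Since $\Lambda\ge s$ and $s$ is small, $D\ge cs$. If $D\ge1$, then (21) is at most $K\sqrt\nu\le KC^{-1/4}$. If $D<1$, it is at most $K\nu/s=KC^{-1/2}$. As $B$ does not depend on the auxiliary randomness, this proves the claim for $B$.

To bound $A$, apply (11) to the original stack at $x=0$:
$$\log A\le2\sigma\sum_lz_l+\sigma^2\sum_lQ_l^2.$$
The $z_l$'s are now martingale differences with variance at most $K/C$. Since $D\ge cs$, the first term is at most $c_0D/8$, except with probability $K/C$. By (9), the second is at most $Ks^2$, except with probability $KLe^{-cC}$. For $s$ small enough, $Ks^2\le c_0D/8$. Therefore $\log\kappa\ge c_0D/4$. ∎

*Proof of Corollary III.4.* Apply Theorems III.2 and III.3, noting that $\overline\Lambda\le\Lambda\log^{5/2}(2L)$. ∎

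*Proof of Proposition IV.1.* (a) Set $y_0=0$ and $y_l=y_{l-1}+\frac\sigma CV_l\phi(\alpha_l)$. We choose the samples of $x$ in order of increasing time, taking zero except at the distinct times $k=n-d_l$.

At such a time, all earlier states are already fixed. The map $x[k]\mapsto x_{l-1}[k]$ is then a composition of maps of the form identity plus contraction, hence a bijection. We choose $x[k]$ so that

$$
W_{l,1}x_{l-1}[k]=\alpha_l-b_l-W_{l,0}y_{l-1}-\sum_{t\ge2}W_{l,t}x_{l-1}[n-td_l].
$$

By causality, later choices preserve this equation. Induction on $l$ gives $a_l[n]=\alpha_l$ and $x_l[n]=y_l$.

(b) Let $k_l=(T-1)(d_1+\dots+d_l)$. The vector $a_l[n]$ depends only on the input at times $n-k_l$ to $n$. The sample $x[n-k_l]$ reaches it only through the last tap of every layer:

$$
x[n-k_l]\mapsto a_1[n-k_l+k_1]\mapsto x_1[n-k_l+k_1]\mapsto\cdots\mapsto a_l[n].
$$

With the other samples fixed, each arrow is a constant plus either $z\mapsto W_{j,T-1}z$ or $a\mapsto\frac\sigma CV_j\phi(a)$. All these maps are onto. For $l=1\dots L$ in turn, we can thus choose $x[n-k_l]$ so that $a_l[n]=\alpha_l$. This leaves $a_j[n]$ unchanged for $j<l$. ∎

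*Proof of Theorem IV.2.* By (9), the i.i.d. variables $Q_l$ have moments bounded uniformly in $C$. With probability tending to one, $\sigma\max_lQ_l\le1/2$ and $\sum_l(Q_l+Q_l^2)\le KL$. On this event:

$$
\log\kappa_\infty\le2\sum_l\log\frac{1+\sigma Q_l}{1-\sigma Q_l}\le K\sigma L.
$$

Proposition IV.1 also applies on this event, almost surely. We may therefore prescribe the preactivations in (10) freely.

Take $\alpha^+,\alpha^-$ outside the finite set of Definition I.1, with $\Omega'=\phi'(\alpha^+)-\phi'(\alpha^-)$ close to $\Omega$. Proceeding layer by layer, prescribe $a_{l,i}[n]=\alpha^+$ if $\langle w_{i,0},u_{l-1}\rangle\langle v_i,u_{l-1}\rangle>0$, and $\alpha^-$ otherwise.

With this rule, $u_{l-1}$ is independent of layer $l$. For independent standard Gaussians $g,g'$, we have $\mathbb E(gg')_+=1/\pi$. So the $z_l$'s in (11) are i.i.d., with mean $\Omega'/\pi$ and variance at most $K$. Equation (11) and Chebyshev's inequality give, in probability:

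$$
\log|u_L|^2=2\sigma\sum_lz_l+O(\sigma^2L)=\Big(\frac{2\Omega'}\pi+o(1)\Big)\sigma L.
$$

Exchanging $\alpha^+$ and $\alpha^-$ gives a second input, with the opposite exponent. The ratio of the two values of $|u_L|^2$ is at most $\kappa_\infty$. Letting $\Omega'\to\Omega$ concludes the proof. ∎
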